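# The Price of Decentralized Channel Allocation with Per-Channel Contexts in Multi-player Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study decentralized channel allocation for $M$ links and $L\ge M$ channels over $T$ slots. The context is the vector of busy/idle channel states, every link observes it, and every link senses its own collisions. With noiseless rewards and $T\ge L$, the centralized minimax regret is $\Theta(ML)$. We prove that the decentralized minimax regret is $\Theta(M^2L\log\log(T/L))$ for large $M$ and $2^{\log^2M}\le T/L\le 2^M$, even when the channel states are independent. For every horizon, fixed $\delta>0$ and large $M$, correlated states force a regret of $\min\{MT,M^{2-\delta}L\}/\mathrm{polylog}\,M$. With noisy rewards, the minimax regret is $\min\{MT,\,M\sqrt{LT}+M^2L\}$ up to $M^\delta$ and logarithmic factors. Finally, for $L=M$ and small constant accuracy, the upper growth exponent of the decentralized learning time equals the edge exponent of Ruzsa–Szemerédi graphs with linear-size induced matchings.

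## I. Introduction

IoT links that share licensed spectrum must learn their channel qualities and avoid one another without a coordinator. Wang, Leshem, Niyato and Han [1] model this task as a contextual Multi-Player Multi-Armed Bandit (MP-MAB), whose context is the power level of the primary user. Their algorithm learns a separate allocation for each context. Its regret is stated as $O(M\log^{1+\delta}T)$, with a constant that depends on the instance. A footnote in [1, Sec. III-B] allows the context to be a vector with one power level per channel, and treats this extension as immaterial.

In this paper, we ask how far the guarantee of [1] can be improved for such vectors. With two levels per channel there are $2^L$ contexts, so learning them separately is hopeless. However, the rate on a channel depends only on the level of that channel. There are thus only $2ML$ unknown rates, and a centralized controller pays a constant regret for each of them when measurements are noiseless. Since collisions can carry messages, one might expect decentralized links to do about as well.

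They cannot. Each unknown rate costs them a regret of about $M$. The reason is that a context can join two distant links by a chain of competitors, so that the correct action of one depends on a rate measured by the other. Different contexts select different rates, and there is no time to ask once the context has appeared. A constant fraction of the links must therefore each learn much of the network's rate table in advance, through feedback that delivers at most one bit per slot.

Section II reviews earlier work, and Section III defines the model. Section IV describes an algorithm for noiseless rewards. Section V proves the lower bounds and shows that this algorithm meets them. Section VI treats noisy rewards, Section VII characterizes the learning time, and Section VIII concludes.

## II. Related Work

### A. MP-MAB with Collision Sensing

Early work suggested that decentralization multiplies the regret by $M$ [2], [3]. Boursier and Perchet [4] refuted this by sending bits through deliberate collisions. For heterogeneous links without contexts, BEACON [5] has regret $O(M\sqrt{LT\log T})$, which matches the centralized rate up to a logarithm. Its gap-dependent bound contains a communication term $\tilde O(M^2L\log T)$.

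The lower bounds for collision sensing collected in [6, Sec. 3.3] all come from the centralized problem. Lower bounds specific to decentralization are known in models that exclude signaling through collisions [7], [8]. We know of no earlier polynomial separation for the sum of rewards with collision sensing and a commonly observed context.

### B. Induced Matchings and Communication

A Ruzsa–Szemerédi (RS) graph is a union of large induced matchings [9]–[11]. Goel, Kapralov and Khanna [12] hid random bits on its edges to prove one-way communication lower bounds for matching, and we borrow that device. RS graphs have also been used to design schedules for shared channels [13].

Ordered RS graphs bound the number of expensive steps in dynamic matching algorithms [14], [15], and Pratt [16] related them to ordinary RS graphs. Section VII uses both ideas. For a single fixed instance, a matching can be coordinated or computed with little communication [17], [18]. Our lower bounds arise because the links must be ready for many instances at once.

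### C. Contribution

- For noiseless rewards and large $M$, we show that decentralization multiplies the minimax regret by $\Theta(M\log\log(T/L))$ when $2^{\log^2M}\le T/L\le2^M$ (Theorem 1).
- For large $M$ and all horizons, we determine the minimax regret with or without noise, up to $M^\delta$ and logarithmic factors (Theorems 1 and 2). Links with at most $M^{1-\delta}L$ bits of memory have linear regret (Remark 1).
- For $L=M$, we show that finding the exponent of the learning time at small constant accuracy is equivalent to finding the density exponent of RS graphs (Theorem 3).

These are worst-case bounds at finite horizons. They do not contradict the dependence on $T$ claimed in [1]. They limit the dependence on the network size that any improvement of [1] can have.

## III. Problem Formulation

### A. Network Model

Let $2\le M\le L$ and $[n]=\{1,\dots,n\}$. Logarithms have base 2 unless written $\ln$. Before slot $t$, a context $\mathbf x^t\in\{0,1\}^L$ is drawn independently from a distribution $D$ and shown to all links. State 0 is *idle* and state 1 is *busy*.

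Each link then chooses a channel. Links that choose the same channel collide and receive 0. A link $m$ alone on channel $l$ receives a reward in $[0,1]$ with mean $\mu_{m,l}(x^t_l)$. The tables of rewards, indexed by the *entries* $(m,l,z)$ with $z\in\{0,1\}$, are i.i.d. over time and independent of the contexts. An instance is *noiseless* if every reward equals its mean.

All instances in our decentralized lower bounds satisfy $\frac12\le\mu_{m,l}(1)\le\mu_{m,l}(0)\le1$. They are therefore realized by the rate formula of [1, Eq. (2)]. Indeed, $\mu(z)=\log(1+S/(Iz+1))$ for the signal power $S=2^{\mu(0)}-1$ and the interference power $I=S/(2^{\mu(1)}-1)-1\ge0$.

### B. Minimax Regret

**Definition 1 (Algorithms).** In a *decentralized* algorithm, each link knows its index and $M,L,T$, and may use shared and private randomness. It observes the contexts, its own rewards and its own collision bits. In a *centralized* algorithm, one controller sees all these observations and chooses all actions. Computation is unrestricted.

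**Definition 2 (Regret).** The regret of a slot with context $\mathbf x$ is
$$\max_{\pi:[M]\to[L]\text{ injective}}\ \sum_m\mu_{m,\pi(m)}(x_{\pi(m)})$$
minus the total mean reward of the links that do not collide. Let $R=R(M,L,T)$ be the infimum, over decentralized algorithms, of the worst-case expected total regret. Let $R_0$ be the same quantity for noiseless instances. Their centralized counterparts are $R^c$ and $R_0^c$.

The regret of every slot is nonnegative. Our algorithms do not know $D$, whereas our lower bounds hold even when $D$ is known.

## IV. Level-Based Policy Learning Algorithm

We first describe an algorithm for noiseless rewards. It publishes the whole reward table with increasing precision. Messages are carried by collisions as in [4], with the symbol encoded in the time of the collision. The precision is squared at each step, as in the pricing algorithm of [19].

A *column* is a pair $(l,z)$, and it is *present* in slot $t$ if $x_l^t=z$. Put
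$$K_j=2^{2^j},\qquad \varepsilon_j=2/K_j,\qquad J=\min\{j\ge0:\varepsilon_j\le L/T\}.$$
Then $\varepsilon_0=1$ and $\varepsilon_{j+1}=\varepsilon_j/K_j$. A column has *level* $j$ when each of its $M$ entries is known to all links to lie in a common interval of length $\varepsilon_j$. All columns start at level 0.

**Algorithm 1** (one slot).

1. *Exploration.* If some present column has not been sampled by all links, take the first such column. The first link that has not sampled it plays that channel, the other links play another channel, and the slot ends.
2. *Allocation.* Otherwise, all links compute the same injection $\pi$ that maximizes the sum of the lower endpoints of the intervals for the current context.
3. *Refinement.* Take the first present column of lowest level $j$. If $j=J$, play $\pi$. If $j<J$, use this slot as the next slot of that column's exchange.

An *exchange* at level $j$ has $2M$ rounds of $K_j$ slots each. These slots need not be consecutive. The complete graph on $M$ vertices has a proper edge coloring with at most $M$ colors. We can therefore assign each ordered pair (sender, receiver) to a round so that the pairs in a round are disjoint.

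The sender divides its interval into $K_j$ equal parts. If its reward lies in part $\kappa$, it plays the receiver's assigned channel in slot $\kappa$ of the round. Apart from these jumps, everyone follows the current $\pi$. The receiver sees exactly one collision in the round and so learns $\kappa$. When the exchange ends, the column moves to level $j+1$.

## V. Analysis of the Minimax Regret

We state the main result first and prove its parts in the subsections below.

**Theorem 1 (Main Theorem on Noiseless Rewards).**

(a) For all $2\le M\le L$ and $T\ge1$,
$$R_0^c=\Theta(M\min\{T,L\}),\qquad R_0=O\big(\min\{MT,\ M^2L\log\log(4+T/L)\}\big).$$

(b) For each $\delta\in(0,\frac12]$ there is $M_\delta$ such that, for all $L\ge M\ge M_\delta$ and $T\ge1$,
$$R_0\ge(\log M)^{-12/\delta}\min\{MT,\ M^{2-\delta}L\}.$$
The instances used have rewards in $\{\frac12,\frac34,1\}$.

(c) If $M$ exceeds an absolute constant and $M^7\le T/L\le2^M$, then
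$$R_0=\Omega\Big(M^2L\log\frac{\log(T/L)}{\log M}\Big).$$
The instances used have independent channel states. In particular, $R_0=\Theta(M^2L\log\log(T/L))$ for such $M$ and $2^{\log^2M}\le T/L\le2^M$.

*Proof Sketch.* We hide random values in the rewards of some links. Each context makes the correct actions of other links depend on these values, and those links can learn them only from collision bits (Section V-A). For (b), induced matchings let one context test many links at once, and we count slots (Section V-B). For (c), the context compares a hidden real number with a random threshold, and we count collisions (Section V-C). Section V-D proves (a).

### A. Information Available to a Link

We specify instances by weights $w_{m,l}(z)\in[0,1]$ and set $\mu=(1+w)/2$. Unspecified weights are 0. The *deficit* of a joint action is the maximum weight of a matching minus the total weight earned by the links that do not collide. Since $L\ge M$, every matching extends to all links. Hence
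$$\text{regret of a slot}=\tfrac12(\text{number of colliding links})+\tfrac12(\text{deficit}),\tag{1}$$
and both terms are nonnegative.

We draw the instance at random and bound the average regret of an arbitrary decentralized algorithm. The instance has a public part and an independent *secret* $\theta=(\theta_\xi)$ with independent coordinates. The distribution $D$ depends only on the public part. A *listener* is a link whose own rewards do not depend on $\theta$.

We use the following standard inequalities [20], where $h$ is the binary entropy.

**Fact 1 (Pinsker).** If $\vartheta$ is a fair bit, then $I(\vartheta;Z)\ge2E\big(\Pr(\vartheta=1\mid Z)-\frac12\big)^2$.

**Fact 2 (Shannon).** If $\vartheta$ is uniform on $[0,1]$ and $\hat\vartheta$ is a function of $Z$, then $I(\vartheta;Z)\ge-\frac12\log\big(2\pi e\,E(\hat\vartheta-\vartheta)^2\big)$.

**Fact 3 (Gibbs).** For $p\in[0,1]$ and $\lambda\ge0$, we have $h(p)\le\lambda p+\log(1+2^{-\lambda})\le\lambda p+2^{1-\lambda}$.

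**Lemma 1.** Fix a listener and a slot $t$. Let $U$ consist of the public part, all random seeds and the contexts before slot $t$. Let $Y$ be the listener's collision bits before slot $t$, and put $Z=(U,Y)$. Its action in slot $t$ is a function of $Z$ and $\mathbf x^t$. Moreover, if $p_s$ is its probability of colliding in slot $s$, then
$$\sum_\xi I(\theta_\xi;Z)\le\sum_{s<t}h(p_s)\le t-1.\tag{2}$$

*Proof.* The listener's reward is determined by the public part, the context, its action and its collision bit. By induction over slots, $Z$ determines its entire history. The coordinates of $\theta$ are independent, and $\theta$ is independent of $U$. Thus
$$\sum_\xi I(\theta_\xi;Z)\le I(\theta;Z)=I(\theta;Y\mid U)\le H(Y)\le\sum_{s<t}h(p_s).\qquad\blacksquare$$

### B. Lower Bound for All Horizons

**Definition 3 (RS Graph).** An *$(n,r,q)$-RS graph* is a union of $q$ edge-disjoint matchings $F_1,\dots,F_q\subseteq[n]\times[n]$, each of size $r\ge1$ and each induced. That is, every edge of the union that joins two vertices covered by $F_i$ belongs to $F_i$.

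**Lemma 2.** Suppose that an $(n,r,q)$-RS graph with $q\ge2$ exists, and put $\epsilon=r/n$. Let $k\ge2$ be an integer with $q^{k-1}\ge n$ and $4kn\le M\le L$. There is a distribution over noiseless instances under which every decentralized algorithm has expected regret at least $\epsilon^kn/16$ in each slot $t$ with
$$t-1\le\epsilon^{2k}qL/160.$$

*Proof.* **The network.** View $F_i$ as a partial injection $f_i$ on $[n]$. The public part consists of independent uniform permutations $\sigma_1,\dots,\sigma_k$ of $[n]$. Put $f_{j,i}=f_i\circ\sigma_j$ and $g=\lfloor L/(2n)\rfloor\ge L/(4n)$. The secret consists of fair bits $\theta_{\gamma,y,i}$ for $(\gamma,y,i)\in[g]\times[n]\times[q]$.

We use links $(j,y)\in[k]\times[n]$. Each has a home channel $C_{j,y}$ and a parking channel $P_{j,y}$. There are also terminal channels $E_{\gamma,y}$ for $(\gamma,y)\in[g]\times[n]$. This takes $kn\le M$ links and $2kn+gn\le L$ channels. Every busy channel has weight 0. On idle channels, link $(j,y)$ has:

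- weight 1 on $P_{j,y}$;
- weight $\frac12$ on $C_{j,y}$ if $j=1$, and weight 1 there if $j>1$;
- if $j<k$, weight 1 on $C_{j+1,f_{j,i}(y)}$ whenever $f_{j,i}(y)$ is defined;
- if $j=k$, weight $\theta_{\gamma,y,i}$ on $E_{\gamma,f_{k,i}(y)}$ whenever $f_{k,i}(y)$ is defined.

The last rule is consistent because the matchings are edge-disjoint. The $n$ links $(1,b)$ are listeners.

**The contexts.** Draw $\omega=(\gamma,i_1,\dots,i_k)$ uniformly. For $b\in[n]$, put $y_1=b$ and $y_{j+1}=f_{j,i_j}(y_j)$. Call $b$ *active* if $y_{k+1}$ is defined. Its *chain* then consists of the links $(j,y_j)$ and the channels
$$C_{1,y_1},\ \dots,\ C_{k,y_k},\ E_{\gamma,y_{k+1}},$$
and its *address* is $\xi=(\gamma,y_k,i_k)$. Distinct chains are disjoint because the maps are injective. The idle channels are exactly the channels on chains and the parking channels of the links $(j,y)$ that lie on no chain.

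**The cost of a wrong move.** Since $F_{i_j}$ is induced, a link $(j,y_j)$ on a chain can earn positive weight only at home or on the next channel of its chain. Say that it *moves* if it plays that next channel. Consider a chain with address $\xi$.

If $\theta_\xi=1$, the chain earns $k$ when all its links move. It earns at most $k-\frac12$ when its listener does not move.

If $\theta_\xi=0$, the chain earns $k-\frac12$ when all its links stay home. When its listener moves, it earns at most $k-1$. Indeed, if all its links earned positive weight, each move would force the next one, and the last link would earn $\theta_\xi=0$.

The links outside chains can earn their largest possible weights without disturbing any chain. Call an active listener *wrong* if the indicator that it moves differs from $\theta_\xi$. By (1), the regret of the slot is at least a quarter of the number of wrong listeners.

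**The addresses are spread out.** Fix $b$. Given the permutations, let $Q(\xi)$ be the probability that $b$ is active with address $\xi$. Each $\sigma_j(y_j)$ is uniform given the earlier steps, so
$$E\sum_\xi Q(\xi)=\epsilon^k.$$

Now draw $\omega$ and $\omega'$ independently, with the same permutations. Let $\psi_j$ be the probability that $y_j$ and $y'_j$ are both defined and equal. Equal positions can remain equal only if $i_j=i'_j$. Distinct positions are sent by $\sigma_j$ to a uniform pair among $n(n-1)$ pairs, of which $f_{i_j}$ and $f_{i'_j}$ merge at most $n$. Therefore
$$\psi_{j+1}\le\frac{\psi_j}q+\frac1{n-1},\qquad\text{and so}\qquad\psi_k\le q^{1-k}+\frac2{n-1}\le\frac5n.$$
Equal addresses also require $\gamma=\gamma'$ and $i_k=i'_k$. Hence
$$E\sum_\xi Q(\xi)^2\le\frac{\psi_k}{gq}\le\frac{20}{qL}.$$

**The listener is often wrong.** Take $Z$ from Lemma 1 and put $d_\xi=|\Pr(\theta_\xi=1\mid Z)-\frac12|$. Fact 1 and (2) give $E\sum_\xi d_\xi^2\le(t-1)/2$. The current $\omega$ is independent of $(\theta,Z)$, and the listener's action is determined by $(Z,\omega)$. By the Cauchy–Schwarz inequality,
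$$\Pr(b\text{ is wrong})\ge E\sum_\xi Q(\xi)\big(\tfrac12-d_\xi\big)\ge\frac{\epsilon^k}2-\sqrt{\frac{10(t-1)}{qL}}\ge\frac{\epsilon^k}4.$$
Summing over the $n$ listeners proves the lemma. $\blacksquare$

The graphs we need come from the classical sphere construction [9]–[11]. We include it to fix the parameters.

**Lemma 3.** For integers $d,s\ge2$, there is an $(n,r,q)$-RS graph with $n=(2ds)^d$, $r\ge n/(2ds^2)$ and $q\ge s^{d-2}/d$.

*Proof.* Let both vertex classes be the box $[2ds]^d$. By pigeonhole, some set $V\subseteq[s]^d$ of at least $s^{d-2}/d$ vectors has a common squared norm $\rho\le ds^2$.

For $u\in V$, at least $(1-\frac1{2d})^dn\ge n/2$ points $y$ have $y+u$ in the box. Choose $r=\lceil n/(2\rho)\rceil$ of them with the same residue of $\langle y,u\rangle$ modulo $\rho$. Let $F_u$ consist of the corresponding edges $(y,y+u)$. These matchings are edge-disjoint.

If an edge of $F_v$ joins two vertices covered by $F_u$, then $\langle u,v\rangle\equiv0\pmod\rho$. Since $0<\langle u,v\rangle\le\rho$, we get $\langle u,v\rangle=\rho$ and thus $v=u$. $\blacksquare$

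*Proof of Theorem 1(b).* Apply Lemma 3 with
$$d=\Big\lfloor\frac{\delta\log M}{2\log\log M}\Big\rfloor,\qquad s=\Big\lfloor\frac{(M/12)^{1/d}}{2d}\Big\rfloor=(\log M)^{2/\delta-1+o(1)}.$$
For large $M$ we have $s\ge d$, and so $M/(12e)\le n\le M/12$. Since $(2d)^d\le M^{\delta/2}$,
$$q\ge\frac n{(2d)^dds^2}\ge M^{1-\delta/2-o(1)},\qquad\epsilon\ge\frac1{2ds^2}\ge(\log M)^{1-4/\delta-o(1)}.$$
In particular $q^2\ge n$, so Lemma 2 applies with $k=3$. For large $M$, it gives expected regret at least $M(\log M)^{-12/\delta}$ in every slot with $t-1\le M^{1-\delta}L$. Summing over these slots proves (b). $\blacksquare$

**Remark 1 (Memory).** Suppose that each link carries at most $B$ bits from one slot to the next. In Lemma 1 we may replace $Y$ by this state, which bounds the information by $B$ in every slot. The same proof then shows that $B\le M^{1-\delta}L$ forces regret at least $MT(\log M)^{-12/\delta}$ for every $T$, when $M\ge M_\delta$. The per-link memory in [1, Remark 1] is proportional to $L$ times the number of contexts. It cannot be reduced to anything near the $2L$ numbers that describe a link's own rewards.

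### C. Lower Bound for Long Horizons

*Proof of Theorem 1(c).* **The network.** Put $n=\lfloor M/4\rfloor$, $g=\lfloor L/8\rfloor$ and $N=ng$. The secret consists of $N$ numbers $\theta_{ij}$, uniform on $[0,1]$, for $(i,j)\in[n]\times[g]$.

We use $n$ *holders* and $2n$ *path links*. The channels are $P_1,\dots,P_n$, then $E_1,\dots,E_g$, and then $C_1,\dots,C_{2n+1}$. Their number is at most $L$ when $L\ge8$.

- Holder $i$ has weight 1 on $P_i$ when it is idle, weight $1-\theta_{ij}$ on $E_j$ when it is idle, and weight 1 on $C_1$ in both states.
- Path link $b$ has weight 1 on $C_b$ and on $C_{b+1}$ in both states, with one exception. For $v\in[n]$, path link $n+v$ has weight $1-2^{-v}$ on $C_{n+v+1}$ when that channel is busy.

The listeners we use are the path links $1,\dots,n$.

**The contexts.** The channel states are independent. Each $P_i$ is busy with probability $1/n$, each $E_j$ is idle with probability $1/g$, and each $C_{n+v+1}$ with $v\in[n]$ is busy with probability $\frac12$. All other channels are always idle. The threshold
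$$\tau=\sum_{v=1}^n2^{-v}\,\mathbf 1\{C_{n+v+1}\text{ is busy}\}$$
is uniform on the multiples of $2^{-n}$ in $[0,1)$.

Let $\mathcal E_{ij}$ be the event that $P_i$ is the only busy channel among $P_1,\dots,P_n$ and $E_j$ is the only idle channel among $E_1,\dots,E_g$. These events are disjoint and independent of $\tau$. Each has probability at least $1/(e^2N)\ge1/(8N)$. On $\mathcal E_{ij}$, the value of $\tau$ determines the context.

**The cost of a wrong move.** Assume $\mathcal E_{ij}$. Let the other holders park. Holder $i$ can use $E_j$ while every path link $b$ stays on $C_b$, or it can use $C_1$ while every path link $b$ moves to $C_{b+1}$. The maximum weight is therefore at least $3n-\min\{\theta_{ij},\tau\}$.

Fix a listener $b$. If one of the $3n$ links earns weight 0, the total is at most $3n-1$. Otherwise there are two cases. If $b$ moves, all later path links move, and the total is at most $3n-\tau$. If $b$ stays, all earlier path links stay, holder $i$ uses $E_j$, and the total is at most $3n-\theta_{ij}$. In every case,
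$$\text{deficit}\ge\begin{cases}(\tau-\theta_{ij})_+&\text{if }b\text{ plays }C_{b+1},\\(\theta_{ij}-\tau)_+&\text{otherwise.}\end{cases}\tag{3}$$

**Low regret gives an estimator.** Fix a slot $t$ with expected regret $\rho_t$, and take $Z$ from Lemma 1. Generate $\tau$ by rounding down a uniform $\tau'\in[0,1)$. Let $A_{ij}$ be the set of $\tau'$ for which $b$, given $Z$ and $\mathcal E_{ij}$, plays $C_{b+1}$. Let $\hat\theta_{ij}$ be the measure of this set.

On the symmetric difference of $A_{ij}$ and $[0,\theta_{ij})$, inequality (3) gives a deficit of at least $|\tau'-\theta_{ij}|-2^{-n}$. This set has measure at least $|\hat\theta_{ij}-\theta_{ij}|$. The integral of $|\tau'-\theta_{ij}|$ over a set of measure $a$ is at least $a^2/4$. The current context is independent of $(\theta,Z)$, so (1) gives
$$\rho_t\ge\frac1{16}\Big(\frac{\mathcal D}4-2^{-n}\Big),\qquad\text{where }\ \mathcal D=\frac1N\sum_{i,j}E(\hat\theta_{ij}-\theta_{ij})^2.$$
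By (2), Fact 2 and Jensen's inequality,
$$\sum_{s<t}h(p_s)\ge-\frac N2\log\Big(2\pi e\big(64\rho_t+4\cdot2^{-n}\big)\Big).\tag{4}$$

**Counting collisions.** Let $\Lambda$ be the expected total regret and put $\ell=\log(T/L)$, so that $7\log M\le\ell\le M$. If $\Lambda>M^2N$, the claim already holds. Assume $\Lambda\le M^2N$, and put
$$u_0=\lceil5\log M\rceil,\qquad u_1=\min\{n,\lfloor\log(T/N)\rfloor\}.$$
For large $M$ we have $u_1\ge u_0$ and $u_1\ge\ell/5$.

Let $u$ be an integer in $[u_0,u_1]$. Some slot $t\le N2^u$ has $\rho_t\le M^22^{-u}$. Since $u\le n$ and $2\pi e\cdot68<2^{11}$, inequality (4) yields
$$\sum_{s\le N2^u}h(p_s)\ge\frac N2(u-11-2\log M).\tag{5}$$

Divide time into the blocks $B_1=(0,2N]$ and $B_v=(N2^{v-1},N2^v]$ for $v\ge2$. Let $c_v$ be the expected number of collisions of $b$ in $B_v$, and put $S_u=\sum_{v\le u}vc_v$. Apply Fact 3 with $\lambda=2v$ on $B_v$. Since $|B_v|\le N2^v$, the left side of (5) is at most $2S_u+2N$. For large $M$, it follows that
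$$S_u\ge\frac N4(u-15-2\log M)\ge\frac{Nu}8\qquad(u_0\le u\le u_1).$$
Summation by parts now gives
$$\sum_{v\le u_1}c_v=\frac{S_{u_1}}{u_1}+\sum_{u<u_1}\frac{S_u}{u(u+1)}\ge\frac N8\Big(1+\sum_{u=u_0+1}^{u_1}\frac1u\Big)\ge\frac N8\Big(\frac12+\ln\frac{u_1}{u_0}\Big).$$

This holds for each of the $n$ listeners. By (1),
$$\Lambda\ge\frac{nN}{16}\Big(\frac12+\ln\frac{u_1}{u_0}\Big).$$
Here $nN=\Omega(M^2L)$ and $u_1/u_0\ge\max\{1,\ell/(30\log M)\}$, which proves the lower bound. If $\ell\ge\log^2M$, then $\ell/\log M\ge\sqrt\ell$, and the bound matches part (a). $\blacksquare$

### D. Upper Bounds and the Centralized Benchmark

*Proof of Theorem 1(a).* Every algorithm has regret at most $MT$.

Algorithm 1 has at most $2ML$ exploration slots, which cost at most $2M^2L$. When the lowest present level is $j$, the allocation $\pi$ loses at most $M\varepsilon_j$. Each jump costs at most 2 more. An exchange at level $j$ therefore costs at most
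$$2MK_j\cdot M\varepsilon_j+2M^2=6M^2.$$
There are at most $2LJ$ exchanges. The remaining slots cost at most $TM\varepsilon_J\le ML$ in total. Since $J=O(\log\log(4+T/L))$, the bound on $R_0$ follows.

A centralized controller can give the value 1 to each unobserved entry and play the best allocation for the resulting table. The regret of a slot is at most the number of entries first observed in it. Hence $R_0^c\le2ML$.

For the converse, give each link an independent uniform good channel with reward 1, and reward 0 elsewhere. The expected number of distinct good channels is at least $(1-1/e)M$. Until link $m$ first plays its good channel, the process is the same as if it had none. It therefore plays that channel by slot $t$ with probability at most $t/L$. Each slot $t\le L/2$ thus costs at least $(\frac12-\frac1e)M$ in expectation. $\blacksquare$

The factor $M$ arises because many contexts share one reward table. If each context has its own table, a polylogarithmic regret per unknown reward suffices. We show this by running the cutting-plane method of [18] over collisions.

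We need a broadcast routine, which is also used in later sections. Link $m$ waits on channel $m$, and a sender transmits a bit by joining the receiver's channel or not. The informed set can double in each slot, so one bit reaches all links in $\lceil\log M\rceil$ slots. We also need two classical facts.

**Fact 4 (Grünbaum [21]).** A half-space whose interior misses the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

**Fact 5 (Egerváry [22, Ch. 17]).** For edge weights $w\in[0,1]$ in a bipartite graph, the maximum weight of a matching equals the minimum of $\sum_mu_m+\sum_lv_l$ over prices in $[0,1]$ with $u_m+v_l\ge w_{m,l}$ on all edges. If all weights are multiples of $1/K$ for an integer $K$, the optimal prices can be chosen to be such multiples too.

**Proposition 1.** Suppose that rewards are noiseless and at most $X$ contexts occur, each with an arbitrary reward table. Some decentralized algorithm has regret $O(XML\log^3(LT))$.

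*Proof.* Run a separate copy of the following procedure in the slots of each context. In $L$ cyclic shifts, each link learns its rewards and rounds them down to multiples $\hat\mu_{m,l}$ of $1/T$. Put $d=M+L$. All links maintain a convex body of prices, initially $[0,2]^d$.

In each iteration, the links look for a constraint $u_m+v_l\ge\hat\mu_{m,l}$ violated by the centroid. They pass one candidate up the broadcast tree and then send it to everyone, which takes $O(\log^2(LT))$ slots. If one exists, they cut the body with it. Otherwise they keep the points whose coordinate sum is at most that of the centroid. By Fact 4, the volume falls below $(dT)^{-d}$ within $O(L\log(LT))$ iterations, and the procedure then stops.

Let $W$ be the maximum matching weight on the published edges, and let $y$ be optimal prices for those edges. Let $\hat W$ be the maximum weight for the full table $\hat\mu$. A centroid that violates no constraint has sum at least $\hat W$. If $W+1/T\le\hat W$, the cube $y+[0,1/(dT)]^d$ would survive every cut, contrary to the volume bound. The best published matching, extended to all links, thus loses at most $(M+1)/T$ in each remaining slot. $\blacksquare$

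## VI. Adaptation to Noisy Rewards

With noise, the cost of informing the links is added to the usual cost of estimation.

**Theorem 2.** For all $2\le M\le L$ and $T\ge1$,
$$\Omega\big(\min\{MT,M\sqrt{LT}\}\big)\le R^c\le O\big(M\sqrt{LT\log(LT)}\big),$$
$$R=O\big(\min\{MT,\ M\sqrt{LT\log(LT)}+M^2L\log^3(LT)\}\big).$$
If also $\delta\in(0,\frac12]$ and $M\ge M_\delta$, then
$$R=\Omega\big((\log M)^{-12/\delta}\min\{MT,\ M\sqrt{LT}+M^{2-\delta}L\}\big).$$

*Proof.* For the upper bounds, we use optimistic matching [23] with doubling updates as in [5], and send each update to every link. Outside communication slots, all links play the allocation that maximizes a common table of indices for the current context. The number $n_e$ of uses of each entry $e$ is then known to all.

An unused entry has index 1. Whenever $n_e$ reaches a power of two, its owner broadcasts the empirical mean, rounded up to a multiple of $1/T$. The index becomes this value plus $\sqrt{\ln(LT)/n_e}$.

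By Hoeffding's inequality, every empirical mean is within its radius except with probability $4MLT/(LT)^2$. This failure event contributes $O(M)$ to the regret. Otherwise each index is at least the true mean. For $n_e\ge1$, it exceeds the mean by at most $2\sqrt{2\ln(LT)/n_e}+1/T$. There are $2ML$ entries and at most $MT$ uses. By the Cauchy–Schwarz inequality, these slots cost
$$O\big(ML+M\sqrt{LT\log(LT)}\big).$$
A centralized controller needs no broadcasts, so this gives the bound on $R^c$. For $T<L$, we use $MT\le M\sqrt{LT}$ instead. The decentralized links also send at most $2ML(1+\log T)$ messages. Each takes $O(\log^2(LT))$ slots, and each slot costs at most $M$.

For the centralized lower bound, use Bernoulli rewards. Each link has an independent uniform good channel with mean $\frac12+\Delta$, and mean $\frac12$ elsewhere. By [24, Lemma A.1], averaged over the good arm, any single-player algorithm plays the good arm at most
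$$\frac TL+\frac T2\sqrt{-\frac TL\ln(1-4\Delta^2)}$$
times in expectation. Given the other links' good channels, the controller is a randomized single-player algorithm for link $m$. With $\Delta=\frac1{16}\min\{1,\sqrt{L/T}\}$, the bound above is at most $0.6T$. Hence $R^c\ge(1-1/e-0.6)\Delta MT$.

The last claim follows from $R\ge\max\{R^c,R_0\}$ and Theorem 1(b). $\blacksquare$

Up to logarithmic factors, the ratio $R/R^c$ is at least $M^{(1-\delta)/2}$ near $T=M^{1-\delta}L$. It is polylogarithmic once $T\ge M^2L$.

## VII. Learning Time at Constant Accuracy

The throughput loss in Theorem 1(b) is a fraction $1/\mathrm{polylog}\,M$. We now ask how long a constant fraction can be lost.

Let $q(n,\epsilon)$ be the largest $q$ for which an $(n,r,q)$-RS graph with $r\ge\epsilon n$ exists. Define
$$\varrho=\sup_{0<\epsilon<1}\ \limsup_{n\to\infty}\frac{\log q(n,\epsilon)}{\log n}.$$
Thus $1+\varrho$ is the exponent of the number of edges in such graphs. The bounds recalled in [16] give only $0\le\varrho\le1$, and we do not determine its value.

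**Theorem 3.** Let $T^*(M,\eta)$ be the least $T\ge1$ with $R(M,M,T)\le\eta MT$. Then
$$\sup_{0<\eta<1}\ \limsup_{M\to\infty}\frac{\log T^*(M,\eta)}{\log M}=1+\varrho.$$
The same holds with $R_0$ in place of $R$. For centralized algorithms, the exponent is 1.

*Proof.* The centralized claim follows from Theorems 1(a) and 2. Since $R_0\le R$, it suffices to prove the lower bound for $R_0$ and the upper bound for $R$.

**Lower bound.** The centralized claim covers the case $\varrho=0$. Otherwise fix $0<\beta<\varrho$. For some $\epsilon$ and infinitely many $n$, we have $q(n,\epsilon)\ge n^\beta$. Apply Lemma 2 with $k=1+\lceil1/\beta\rceil$ and $M=L=4kn$. It gives $R_0\ge\epsilon^kMT/(64k)$ for all $T\le\epsilon^{2k}n^\beta M/160$. For $\eta<\epsilon^k/(64k)$, the exponent is therefore at least $1+\beta$.

**Upper bound.** Fix $K=\lceil11/\eta\rceil$ and let $M\to\infty$. The algorithm has three phases.

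*Exploration.* The links play cyclic shifts for $\Theta(K^3M\log M)$ slots. Each link rounds its empirical means to multiples $\hat\mu$ of $1/K$, and uses 0 for entries without samples.

Call a column $(l,z)$ *rare* if $\Pr(x_l=z)<1/K$. By the Chernoff and Hoeffding bounds, with probability at least $1-1/M$ all entries outside rare columns have error at most $2/K$. The expected number of rare columns present in a slot is at most $M/K$. On this event, the expected values of any collision-free policy under $\mu$ and $\hat\mu$ differ by at most $3M/K$.

*Policy learning.* The links maintain a public set $\mathcal H$ of entries with their values $\hat\mu$, initially empty. For a context $\mathbf x$, let $W_{\mathcal H}(\mathbf x)$ be the maximum weight of a matching that uses published entries of present columns. Let $\hat W(\mathbf x)$ be the maximum weight for the full table $\hat\mu$.

A *test* uses the context $\mathbf x$ of its first slot. All links compute the same optimal prices $u,v$ for $W_{\mathcal H}(\mathbf x)$, as multiples of $1/K$ by Fact 5. In turn, each link $m$ broadcasts its first entry satisfying
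$$\hat\mu_{m,l}(x_l)>u_m+v_l$$
on a channel not yet named in this test, or announces that it has none. This takes $O(M\log^2M)$ slots. The result is a maximal matching $F$ among the violated entries.

If $|F|<M/K$, the test *passes*. Raising the prices of the endpoints of $F$ to 1 satisfies every constraint, so
$$\hat W(\mathbf x)\le W_{\mathcal H}(\mathbf x)+2M/K.\tag{6}$$

Otherwise the test *fails*. Classify the edges of $F$ by $(x_l,\hat\mu_{m,l}(x_l),u_m,v_l)$, and put $\epsilon=1/(2K(K+1)^3)$. Some class has at least $r=\lceil\epsilon M\rceil$ edges. Add $r$ of them to $\mathcal H$ as a *batch*, labeled by their common state and weight.

We bound the number of failures by the charging idea of [14], [15] and the product construction of [16]. Let $F_1,\dots,F_q$ be the batches with one label, in order of insertion. If $i'<i$, no edge of $F_{i'}$ joins two vertices covered by $F_i$. Such an edge would have been a published, present and violated entry when $F_i$ was found, which is impossible.

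Fix an integer $\kappa\ge2$. Consider the product matchings $F_{a_1}\times\dots\times F_{a_\kappa}$ whose index sum $\sum_ja_j$ takes its most frequent value. There are at least $q^{\kappa-1}/\kappa$ of them. If an edge of product $a'$ joins two vertices covered by product $a$, then $a'_j\ge a_j$ for all $j$, and so $a'=a$. These products therefore form an RS graph, and
$$q^{\kappa-1}\le\kappa\,q(M^\kappa,\epsilon^\kappa)\le M^{\kappa\varrho+o(1)}.$$
There are $2(K+1)$ labels. The number of failed tests is thus at most an integer $B\le M^{\kappa\varrho/(\kappa-1)+o(1)}$ that depends only on $M$, $K$ and $\kappa$. The links run $KB$ tests.

*Exploitation.* Let $\mathcal H_i$ be the public set before test $i$. The links draw a common uniform $i\in[KB]$. In each remaining slot, they play the best matching in $\mathcal H_i$ for the current context, extended to all links.

The outcome of a test is a function of $(\hat\mu,\mathcal H_i,\mathbf x)$, and its context is independent of $(\hat\mu,\mathcal H_i)$. At most $B$ of the $KB$ tests fail. A fresh context would therefore fail against the chosen set with probability at most $1/K$. By (6), the expected loss under $\hat\mu$ is at most $3M/K$. With the estimation errors included, the expected regret per slot is at most $9M/K+1$.

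The first two phases last $T'\le M^{1+\kappa\varrho/(\kappa-1)+o(1)}$ slots. For $T=KT'$ and $M\ge K$, the total regret is at most $11MT/K\le\eta MT$. Since $\kappa$ is arbitrary, the exponent is at most $1+\varrho$. $\blacksquare$

## VIII. Conclusion

For busy/idle contexts on each channel, the context-by-context approach of [1] can be replaced by algorithms whose regret is polynomial in the network size. The improvement stops at about $M^2L$, even with noiseless rewards, collision sensing and shared randomness. For noiseless rewards, large $M$ and $2^{\log^2M}\le T/L\le2^M$, sending the whole reward table to every link is optimal up to a constant factor.

For noiseless rewards and polynomial ratios $T/L\ge M^7$, our bounds still differ by a factor $O(\log\log M)$. The short-horizon lower bound uses correlated channel states, and the corresponding rate for independent states remains open.
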